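# An Almost-Cross-Validation Theorem for Every Order of Smoothness

Claude

*Autonomous unpublished manuscript*

We study the cost of tuning $J$ penalty parameters by averaged $K$-fold cross-validation. The note "Almost-Cross-Validation Theorem" [1] assumes that the fits are Lipschitz in the parameters. When the parameter range and the Lipschitz constant are polynomial in $n$, its remainder has order $J\log^2 n/n_V$.

For a bounded regression function and sub-Gaussian errors, we bound the remainder at every order of smoothness. We also show that, for fixed $K$ and outside degenerate regimes, no selection rule has a better worst-case order. For fits that are analytic in $\log\boldsymbol\lambda$, with a fixed radius and a polynomial bound, the remainder over a polynomial range becomes $J\log\log n/n_V$. This covers clipped least squares with any $J$ quadratic penalties, under a polynomial moment condition on the design.

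The data are i.i.d. from $y=g^*(x)+\epsilon$ with $x\sim\mu$. Throughout, we assume

$$\|g^*\|_\infty\le G,\qquad E[e^{t\epsilon}\mid x]\le e^{\sigma^2t^2/2}\quad\text{for all }t\in\mathbb R,$$

and we write $B=G+\sigma$. Let $\Lambda=[\lambda_{min},\lambda_{max}]^J$ and $\Delta=\lambda_{max}-\lambda_{min}>0$.

Let $\tilde g_T(\cdot|\boldsymbol\lambda)$ be the model fitted on a training set $T$, for example a minimizer of a penalized loss. Let $[z]$ be the projection of $z$ onto $[-2G,2G]$, and put $\hat g_T=[\tilde g_T]$. In [1] the fits are bounded by $G$, so clipping changes nothing there.

The dataset $D$ has $n$ points and is divided into $K\ge2$ folds $D_k$ of size $n_V$. Their complements $D_{-k}$ have size $n_T$. We write $\|\cdot\|$ for the $L_2(\mu)$ norm, $\|\cdot\|_k$ and $\langle\cdot,\cdot\rangle_k$ for the empirical norm and inner product on $D_k$, and $|\cdot|$ for the Euclidean norm. The estimator is

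$$\hat{\boldsymbol\lambda}\in\arg\min_{\boldsymbol\lambda\in\Lambda}\sum_{k=1}^K\|y-\hat g_{D_{-k}}(\cdot|\boldsymbol\lambda)\|_k^2,\qquad \hat g_{MCV}=\frac1K\sum_{k=1}^K\hat g_{D_{-k}}(\cdot|\hat{\boldsymbol\lambda}).$$

We compare it with the oracle risk

$$R^*=\min_{\boldsymbol\lambda\in\Lambda}E\|\hat g_{D^{(n_T)}}(\cdot|\boldsymbol\lambda)-g^*\|^2,$$

which clipping can only lower. The letter $c$ denotes positive absolute constants that may change from line to line.

The closest results are [1] and Theorem 2 of Feng and Simon [2]. Both build on Lecué and Mitchell [3], and both have a product of two logarithms in the remainder. One logarithm can be removed by applying a finite-class inequality, such as that of [4], to a grid. The other cannot be removed this way, because even a line segment has global entropy of order $\log n$ at scale $n^{-1/2}$. Pseudo-dimension bounds for tuning problems [5, 6] also incur a factor $\log n$ in the usual conversion to fast rates. Bounds without logarithms are known for one ordered family of linear smoothers in fixed design [7, 8].

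We use local entropy instead, following Le Cam and Birgé. The main new ingredient is Lemma A in the Appendix. It bounds the local entropy of a clipped polynomial family, with no dependence on the number of design points or on the size of the coefficients.

## 1 Theorem 1

Let $s\ge1$ be an integer. We say that the fits are **smooth of order $s$ with constant $C$** if the following conditions hold.

- For each $x$ and each $T$ of size $n_T$, the map $\boldsymbol\lambda\mapsto\tilde g_T(x|\boldsymbol\lambda)$ is $s-1$ times continuously differentiable.
- For all $\boldsymbol\lambda_1,\boldsymbol\lambda_2\in\Lambda$, the derivative of order $s-1$ of $t\mapsto\tilde g_T(x|\boldsymbol\lambda_1+t(\boldsymbol\lambda_2-\boldsymbol\lambda_1))$ is Lipschitz on $[0,1]$ with constant $C_T(x)\|\boldsymbol\lambda_1-\boldsymbol\lambda_2\|_\infty^s$.
- $E\|C_T\|^2\le C^2$.

Define

$$W_a=\Delta\left(\frac{aC}{B}\sqrt{\frac{n_V}{J}}\right)^{1/s},\qquad \ell_a=\log(es+W_a).$$

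**Theorem 1.** *Suppose the fits are smooth of order $s$ with constant $C$. Then for all $0<a\le1$,*

$$E\|\hat g_{MCV}-g^*\|^2\le(1+a)R^*+\frac{cB^2J}{a\,n_V}\,\ell_a .$$

Neither $c$ nor the estimator depends on $s$ or $a$, so both may be optimized. The factor $\log n_V$ enters $\ell_a$ divided by $s$, at an additive price of $\log s$.

A Euclidean Lipschitz constant $C_0$, as assumed in [1], gives $s=1$ and $C=C_0\sqrt J$. Then $\ell_a=\log(e+aC_0\Delta\sqrt{n_V}/B)$. So under the hypotheses of [1], the product of $\log(C_0\Delta)$ and $\log n_V$ becomes a sum. For nonsmooth penalties, such as the elastic net, one can in general expect no more than this case.

**Proof**

**1. Reduce to one fold**

Put $f_{k,\boldsymbol\lambda}=\hat g_{D_{-k}}(\cdot|\boldsymbol\lambda)-g^*$ and $\mathcal F_k=\{f_{k,\boldsymbol\lambda}:\boldsymbol\lambda\in\Lambda\}$. These functions are bounded by $3G$. Let

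$$\mathcal L_k(f)=\|f\|_k^2-2\langle\epsilon,f\rangle_k.$$

Then $\hat{\boldsymbol\lambda}$ minimizes $\sum_k\mathcal L_k(f_{k,\boldsymbol\lambda})$. By convexity, for any fixed $\boldsymbol\lambda$,

$$\|\hat g_{MCV}-g^*\|^2\le\frac1K\sum_k\|f_{k,\hat{\boldsymbol\lambda}}\|^2\le\frac{1+a}{K}\sum_k\mathcal L_k(f_{k,\boldsymbol\lambda})+\frac1K\sum_k\sup_{f\in\mathcal F_k}\left\{\|f\|^2-(1+a)\mathcal L_k(f)\right\}.$$

At the oracle value of $\boldsymbol\lambda$, the first term on the right has expectation $(1+a)R^*$.

Let $P$ denote integration against $\mu$, and let $P_k$ denote the average over fold $k$. The expression in braces is the sum of

$$(P-P_k)\left[(1+\tfrac a4)f^2\right]-\tfrac a4(P+P_k)f^2\tag{1}$$

and

$$2(1+a)\langle\epsilon,f\rangle_k-\tfrac a2\|f\|_k^2.\tag{2}$$

**2. Bound the local entropy**

Condition on $T=D_{-k}$ and on the covariates in $D_k$. Put

$$\hat C=\|C_T\|_k,\qquad r_0=\frac Ba\sqrt{\frac J{n_V}},\qquad\hat\ell=\log\left(es+\Delta(\hat C/r_0)^{1/s}\right).$$

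For $r\ge r_0$ and $0<u\le r$, let $M(u,r)$ be the largest size of a $u$-separated subset of $\{f\in\mathcal F_k:\|f\|_k\le r\}$ in the norm $\|\cdot\|_k$.

Divide $\Lambda$ into at most $(1+\Delta(4\hat C/u)^{1/s})^J$ cubes of side at most $(u/(4\hat C))^{1/s}$. On each cube, replace $\tilde g_T(x|\cdot)$ by its Taylor polynomial of total degree $s-1$ about the center. By Taylor's theorem, and because clipping is a contraction, this moves each $f_{k,\boldsymbol\lambda}$ by at most $u/4$ in $\|\cdot\|_k$.

Within one cube, a $u$-separated set in the ball of radius $r$ therefore becomes a $u/2$-separated set of clipped polynomial fits in the ball of radius $2r$. Lemma A, with $b_i=g^*(x_i)$, gives

$$\log M(u,r)\le J\log\left(1+\Delta(4\hat C/u)^{1/s}\right)+cJ\log\frac{4esr}{u}\le cJ\hat\ell\left(1+\log\frac ru\right).\tag{3}$$

**3. Bound the two processes**

Under the same conditioning, the process $2(1+a)\langle\epsilon,f\rangle_k$ satisfies the increment condition of Lemma B with $\tau=4\sigma/\sqrt{n_V}$. By (3) and Lemma B, the conditional expected supremum of (2) is at most

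$$c\left(\frac{B^2J\hat\ell}{a\,n_V}+ar_0^2\right)\le\frac{cB^2J\hat\ell}{a\,n_V}.\tag{4}$$

For (1), we condition only on $T$ and symmetrize. Let $\zeta_i$ be independent random signs. For $\eta>0$ and bounded functions $\psi_f$,

$$E\sup_f\left\{(P-P_k)\psi_f-\eta(P+P_k)f^2\right\}\le2E\sup_f\left\{\frac1{n_V}\sum_{i\in D_k}\zeta_i\psi_f(x_i)-\eta\|f\|_k^2\right\}.\tag{5}$$

To see this, use Jensen's inequality to replace $P$ by an independent copy $P_k'$ of $P_k$. Swap corresponding points of the two samples at random, which leaves $P_k'+P_k$ unchanged. Then split the supremum in two.

Take $\psi_f=(1+a/4)f^2$. Then $|\psi_f-\psi_{f'}|\le8G|f-f'|$. Given the covariates, Lemma B applies to the right side of (5) with $\tau=8G/\sqrt{n_V}$, and it again gives the bound (4).

**4. Remove the conditioning**

The quantity $\hat\ell$ is increasing and concave in $\hat C$, and $E\hat C\le C$. Hence $E\hat\ell\le\ell_a$. Substituting into Step 1 completes the proof. ∎

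## 2 Theorem 2 for arbitrary selection rules

**Theorem 2.** *There are absolute constants $c_1,c_2>0$ with the following property. Let $G=\sigma=1$ and $0<a\le1$, and suppose that*

$$c_1\le\ell_a\le a^2n/J.$$

*Then there is a family $\tilde g(\cdot|\boldsymbol\lambda)$ that does not depend on the training data, is bounded by $1$, and is smooth of order $s$ with constant $C$, for which the following holds. For every selection rule $\check{\boldsymbol\lambda}(D)$, some distribution satisfying our model has*

$$E\|\tilde g(\cdot|\check{\boldsymbol\lambda})-g^*\|^2\ge(1+a)R^*+\frac{c_2J}{a\,n}\,\ell_a .$$

Averaging and refitting have no effect on such a family. So for fixed $K$, Theorem 1 has the right order jointly in $s,J,a,C,\Delta$ and $n$ throughout this range. The two bounds differ by a factor of order $K=n/n_V$, and we do not close that gap when $K$ grows.

**Proof**

**1. Construct the family**

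Fix an integer $N\ge256$ with $J\log N\le a^2n$. Let $t_1,\dots,t_N$ be the zeros of the Chebyshev polynomial $T_N$. The classical Hermite–Fejér polynomials

$$F_l(t)=(1-tt_l)\left(\frac{T_N(t)}{N(t-t_l)}\right)^2$$

have degree at most $2N-1$, are nonnegative on $[-1,1]$, sum to one, and satisfy $F_l(t_l)=1$. For $z\in\{-1,1\}^N$, put

$$S(t)=\sum_lF_l(t)^2,\qquad\varphi(t,z)=\sum_lF_l(t)z_l+\frac{3-S(t)}2.$$

Then $\varphi$ has degree less than $4N$ in $t$, and $|\varphi|\le5/2$ on $[-1,1]$. For uniform $z$,

$$E_z\varphi(t,z)^2=2+\tfrac14(1-S(t))^2\ge2,$$

with equality at every $t_l$.

Let $x=(j,z)$ be uniform on $\{1,\dots,J\}\times\{-1,1\}^N$. Let $t(\cdot)$ map $[\lambda_{min},\lambda_{max}]$ affinely onto $[-1,1]$. Define

$$\gamma^2=\frac{J\log N}{8n},\qquad\alpha=\frac{\gamma}{2a},\qquad\tilde g(j,z|\boldsymbol\lambda)=\alpha\,\varphi(t(\lambda_j),z).$$

This family is bounded by $5\alpha/2\le1$.

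Draw $l_1,\dots,l_J$ independently and uniformly from $\{1,\dots,N\}$. Let $y\in\{-1,1\}$ have conditional mean $g^*(j,z)=\gamma z_{l_j}$. By Hoeffding's lemma, the model holds with $G=\sigma=1$.

**2. Apply Fano's inequality**

For every $\boldsymbol\lambda$,

$$\|\tilde g(\cdot|\boldsymbol\lambda)-g^*\|^2\ge2\alpha^2+\gamma^2-\frac{2\alpha\gamma}J\sum_jF_{l_j}(t(\lambda_j)),$$

with equality when $t(\lambda_j)=t_{l_j}$ for all $j$. Hence $R^*=2\alpha^2+\gamma^2-2\alpha\gamma$. Since $\gamma\le2\alpha$, we have $aR^*\le2a\alpha^2=\alpha\gamma$.

A sign with mean $\pm\gamma$ has Kullback–Leibler divergence at most $\gamma^2$ from a fair sign. Each observation falls in block $j$ with probability $1/J$. So the mutual information between $l_j$ and $D$ is at most $n\gamma^2/J=(\log N)/8$.

Guessing the index $l$ with probability $F_l(t(\check\lambda_j))$ is a randomized estimator of $l_j$. Fano's inequality gives

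$$EF_{l_j}(t(\check\lambda_j))\le\frac18+\frac{\log2}{\log N}\le\frac14.$$

The risk, averaged over $(l_1,\dots,l_J)$, is therefore at least $R^*+\frac32\alpha\gamma$. For some choice of these indices, the risk is at least

$$(1+a)R^*+\frac{\alpha\gamma}2=(1+a)R^*+\frac{J\log N}{32\,a\,n}.\tag{6}$$

**3. Choose $N$**

Take $N=\lfloor\max\{s/4,(W_a/32)^{1/3}\}\rfloor$. If $c_1$ is large enough, then $N\ge256$ and $c\ell_a\le\log N\le\ell_a$.

If $N\le s/4$, all derivatives of order $s$ vanish. Otherwise $32N^3\le W_a$. Markov's inequality states that $\|p'\|_\infty\le d^2\|p\|_\infty$ on $[-1,1]$ for a polynomial $p$ of degree $d$. Applying it $s$ times shows that the family is smooth of order $s$ with constant

$$\frac{5\alpha}2\left(\frac{32N^2}{\Delta}\right)^s\le\frac1{2a}\sqrt{\frac Jn}\left(\frac{32N^3}\Delta\right)^s\le\frac2a\sqrt{\frac J{n_V}}\left(\frac{W_a}\Delta\right)^s=C.$$

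The theorem now follows from (6). ∎

## 3 Theorem 3 for leading constant one

Theorem 2 shows that selecting a single $\boldsymbol\lambda$ forces the factor $1/a$. Mixing two values removes it. We use Audibert's star algorithm [9]. Given $\hat{\boldsymbol\lambda}$, choose $(\boldsymbol\lambda',t)\in\Lambda\times[0,1]$ to minimize $\sum_k\|y-g_k\|_k^2$, where

$$g_k=(1-t)\,\hat g_{D_{-k}}(\cdot|\hat{\boldsymbol\lambda})+t\,\hat g_{D_{-k}}(\cdot|\boldsymbol\lambda').$$

Let $\hat g_{star}=K^{-1}\sum_kg_k$ at the minimizer.

**Theorem 3.** *Suppose the fits are smooth of order $s$ with constant $C$, and that $\|\tilde g_T(\cdot|\boldsymbol\lambda)\|_\infty\le G$ for all $T$ and $\boldsymbol\lambda$. Then*

$$E\|\hat g_{star}-g^*\|^2\le R^*+\frac{cB^2J}{n_V}\,\ell_1 .$$

**Proof**

**1. Apply the star inequality**

Lemma 1 of Liang, Rakhlin and Sridharan [10] is the following deterministic statement. The empirical squared loss of any member of a class exceeds that of the star estimator by at least $1/18$ of their squared empirical distance. We apply it to the vectors of all $n$ out-of-fold predictions.

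Let $\boldsymbol\lambda$ be the oracle value. Put $f_k=f_{k,\boldsymbol\lambda}$ and $h_k=g_k-\hat g_{D_{-k}}(\cdot|\boldsymbol\lambda)$. The inequality reads

$$\sum_k\left\{\tfrac{19}{18}\|h_k\|_k^2+2\langle h_k,f_k-\epsilon\rangle_k\right\}\le0.$$

By convexity, $\|\hat g_{star}-g^*\|^2\le K^{-1}\sum_k\|f_k+h_k\|^2$. Set $\psi_h=\frac{55}{54}h^2+2hf_k$. Combining the two inequalities shows that $\|\hat g_{star}-g^*\|^2-K^{-1}\sum_k\|f_k\|^2$ is at most the average over $k$ of

$$\left\{(P-P_k)\psi_{h_k}-\tfrac1{54}(P+P_k)h_k^2\right\}+\left\{2\langle\epsilon,h_k\rangle_k-\tfrac1{54}\|h_k\|_k^2\right\}.\tag{7}$$

**2. Bound the two processes**

Given $T=D_{-k}$, the function $h_k$ belongs to the class

$$\left\{(1-t)\tilde g_T(\cdot|\boldsymbol\lambda_1)+t\,\tilde g_T(\cdot|\boldsymbol\lambda_2)-\tilde g_T(\cdot|\boldsymbol\lambda):\ \boldsymbol\lambda_1,\boldsymbol\lambda_2\in\Lambda,\ t\in[0,1]\right\}.$$

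On each pair of cubes from Step 2 of Theorem 1, these functions are within $u/4$ of polynomials of degree at most $s$ in the $2J+1$ variables $(\boldsymbol\lambda_1,\boldsymbol\lambda_2,t)$. The class is bounded by $2G$, so clipping the polynomials does not increase this error. Lemma A with $b_i=0$ shows that the class satisfies (3), where we take $a=1$.

We also have $|\psi_h-\psi_{h'}|\le9G|h-h'|$. As in Steps 3 and 4 of Theorem 1, inequality (5) and Lemma B bound the expected supremum of each term in (7) by $cB^2J\ell_1/n_V$. ∎

## 4 Corollary for $\lambda$ that changes with $n$

Let $\Lambda=[n_T^{-t_{min}},n_T^{t_{max}}]^J$, where $t_{min},t_{max}\ge0$ are not both zero and $n_T\ge16$. Put $\theta_j=\log\lambda_j$, and let $\Theta$ be the resulting cube. This change of variables affects neither the estimators nor $R^*$.

**Corollary.** *Let $0<\rho\le1$ and $\kappa\ge0$. Suppose that $\boldsymbol\theta\mapsto\tilde g_T(x|e^{\boldsymbol\theta})$ extends holomorphically to the points of $\mathbb C^J$ at sup-norm distance less than $\rho$ from $\Theta$. Suppose it is bounded there by $A_T(x)$, where $E\|A_T\|^2\le B^2n_T^{2\kappa}$. Then for all $0<a\le1$,*

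$$E\|\hat g_{MCV}-g^*\|^2\le(1+a)R^*+\frac{c'B^2J}{a\,n_V}\log\frac{\log n_T}\rho,$$

*where $c'$ depends only on $t_{min},t_{max},\kappa$. If the fits are also bounded by $G$, then $\hat g_{star}$ satisfies this bound with $1+a$ and $1/a$ both replaced by $1$.*

**Proof**

Apply Cauchy's estimate on complex lines. For every $s$, the fits are smooth of order $s$ in $\boldsymbol\theta$ with constant $C=Bn_T^\kappa(s/\rho)^s$. The side of $\Theta$ is $\Delta=(t_{min}+t_{max})\log n_T$.

Choose $s=\lceil(\kappa+\frac12)\log n_T\rceil$. Since $n_V\le n_T$, we get $W_a\le es\Delta/\rho$, and so

$$\ell_a\le\log\big(es(1+\Delta/\rho)\big).$$

Now apply Theorems 1 and 3. ∎

For $\rho=1$, the factor $\log\log n$ cannot be removed from this class. Use the family of Section 2 on $\Theta$, with $N=\lfloor\sqrt\Delta/8\rfloor$. Markov's inequality and Taylor expansion bound it by $e^{32N^2/\Delta}\le2=B$ on the complex neighborhood. So (6) gives a remainder of at least $cJ\log\log n/(an)$, provided that $n$ is large and $J\log\log n\le a^2n$. This lower bound concerns the whole analytic class, not the particular examples below.

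**Example 1: $J$ quadratic penalties**

Let $\phi(x)$ take values in a Hilbert space. Let $Q_1,\dots,Q_J$ be bounded positive semidefinite operators, which need not commute. Put $\tilde g_T(x|\boldsymbol\lambda)=\langle\tilde\beta,\phi(x)\rangle$, where $\tilde\beta$ minimizes

$$\|y-\langle\beta,\phi\rangle\|_T^2+\sum_j\lambda_j\langle\beta,Q_j\beta\rangle.$$

Here $\|\cdot\|_T$ is the empirical norm on $T$. Let $\Sigma_T$ be the empirical second moment of $\phi$, and let $M_T=\Sigma_T+\sum_jQ_j$. Assume that $M_T$ is boundedly invertible and that, for a fixed $\kappa_0$,

$$E\langle\phi(x),M_T^{-1}\phi(x)\rangle\le n_T^{\kappa_0}.$$

For grouped ridge regression and additive kernel models we have $\sum_jQ_j=I$, so it suffices that $E\langle\phi(x),\phi(x)\rangle\le n_T^{\kappa_0}$.

We claim that the Corollary applies with $\rho=1$. On the complex neighborhood,

$$\operatorname{Re}\lambda_j\ge e^{-1}\cos(1)\lambda_{min}\ge\lambda_{min}/6.$$

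The Hermitian part of $\Sigma_T+\sum_j\lambda_jQ_j$ is therefore at least $(\lambda_{min}/6)M_T$. So this operator is invertible, and the solution $\tilde\beta$ of the normal equations is holomorphic. Pairing those equations with $\tilde\beta$ gives

$$\frac{\lambda_{min}}6\langle\tilde\beta,M_T\tilde\beta\rangle\le\|y\|_T\langle\tilde\beta,M_T\tilde\beta\rangle^{1/2}.$$

By Cauchy–Schwarz, we may take

$$A_T(x)=6\,n_T^{t_{min}}\|y\|_T\langle\phi(x),M_T^{-1}\phi(x)\rangle^{1/2}.$$

Given the covariates, $\|y\|_T^2$ has mean at most $B^2$, which proves the claim. The remainder has order

$$\frac{B^2J\log\log n}{a\,n_V}.$$

**Example 2: a Gaussian kernel with one bandwidth per coordinate**

Let $\mu$ be any distribution on $\mathbb R^{J-1}$. Consider kernel ridge regression with penalty $\lambda_J$ and kernel

$$\Gamma(x,x')=\exp\Big(-\tfrac12\sum_{j<J}\lambda_j(x_j-x_j')^2\Big).$$

The fit is $\tilde g_T(x|\boldsymbol\lambda)=\Gamma(x,T)(\boldsymbol\Gamma+n_T\lambda_JI)^{-1}y$, where $\boldsymbol\Gamma$ is the training kernel matrix.

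Put $Z=8(J+\log(12/\lambda_{min}))$ and $\rho=1/Z$. On the complex neighborhood, write $\lambda_j=r_je^{i\eta_j}$ with $|\eta_j|<\rho$. For a standard Gaussian vector $\xi\in\mathbb R^{J-1}$, the Gaussian Fourier formula gives

$$\Gamma(x,x')=E\Big[w(\xi)\,e^{i\sum_j\sqrt{r_j}\xi_j(x_j-x_j')}\Big],\qquad w(\xi)=\prod_{j<J}\exp\Big(-\tfrac{i\eta_j}2+\tfrac{\xi_j^2}2(1-e^{-i\eta_j})\Big).$$

The phase of $w$ is at most $\rho(J+|\xi|^2)/2$ in absolute value, so $\operatorname{Re}w\ge0$ when $|\xi|^2\le Z$. Also $|w|\le e^{|\xi|^2/8}$, and hence

$$E\big[|w|\,1\{|\xi|^2>Z\}\big]\le e^{-Z/8}2^{J/2}\le\lambda_{min}/12.$$

For any complex vector $v$, the form $v^*\boldsymbol\Gamma v$ is the expectation of $w$ times a number in $[0,n_T|v|^2]$. Therefore

$$\operatorname{Re}\,v^*(\boldsymbol\Gamma+n_T\lambda_JI)v\ge n_T\lambda_{min}|v|^2/12.$$

Since $|\Gamma|\le1$, the fit is holomorphic and bounded by $12n_T^{t_{min}}\|y\|_T$. The Corollary gives a remainder of order $B^2J\log(J+\log n)/(a\,n_V)$.

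## 5 Appendix

### 5.0.1 Lemma A: Local Entropy of Clipped Polynomials

*Let $p_1,\dots,p_m$ be real polynomials on $\mathbb R^J$ of total degree at most $s$, where $s\ge1$. Let $b_1,\dots,b_m\in[-G,G]$, and put $f_i(\boldsymbol\lambda)=[p_i(\boldsymbol\lambda)]-b_i$. Let $0<u\le r$. Suppose that $M$ vectors of the form $f(\boldsymbol\lambda)\in\mathbb R^m$ have norm at most $r$ and pairwise distances at least $u$. Then*

$$\log M\le cJ\log(esr/u).$$

**Proof**

We construct a random polynomial whose sign distinguishes two such vectors with a probability that is bounded below in terms of $u/r$ alone. The construction combines random hyperplane rounding with sparse sampling in the spirit of Clarkson and Shor. The final count follows Dudley's packing argument for VC classes.

**1. Define the random polynomial**

Let $\nu=\min\{1,G^2/(2r^2)\}$. Take independent variables $\delta_i\sim\text{Bernoulli}(\nu)$ and $\xi_0,\dots,\xi_m\sim N(0,1)$, and set

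$$q(\boldsymbol\lambda)=\xi_0+\frac1{r\sqrt\nu}\sum_i\delta_i\xi_i\,(p_i(\boldsymbol\lambda)-b_i).$$

Fix two of the vectors, $f=f(\boldsymbol\lambda)$ and $f'=f(\boldsymbol\lambda')$. Define

$$w_i=\frac{\delta_if_i}{r\sqrt\nu},\qquad d_i=\frac{\delta_i\,(p_i(\boldsymbol\lambda)-[p_i(\boldsymbol\lambda)])}{r\sqrt\nu},\qquad U=(1,w+d)\in\mathbb R^{m+1}.$$

Define $w',d',U'$ in the same way at $\boldsymbol\lambda'$. Given $\delta$, the signs of $q(\boldsymbol\lambda)=\langle\xi,U\rangle$ and $q(\boldsymbol\lambda')=\langle\xi,U'\rangle$ differ with probability $\vartheta/\pi$, where $\vartheta$ is the angle between $U$ and $U'$.

Let $I$ be the set of indices $i$ for which $p_i(\boldsymbol\lambda)$ and $p_i(\boldsymbol\lambda')$ are both above $2G$ or both below $-2G$. On $I$ we have $f_i=f_i'$ and $|f_i|\ge G$, so $I$ has at most $r^2/G^2$ elements. The event

$$\mathcal E=\{\delta_i=0\text{ for all }i\in I\}$$

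thus has probability at least $1/2$. On $\mathcal E$, we have $d_id_i'\le0$ for every $i$.

**2. Bound the angle**

Put $R^2=1+|w|^2+|w'|^2$. We claim that on $\mathcal E$,

$$\vartheta\ge\frac{|w-w'|^2}{18R^5}.\tag{8}$$

Suppose first that $|d|,|d'|\le2R^2$, so that $|U|,|U'|\le3R^2$. Both vectors have first coordinate $1$. By Lagrange's identity, the parallelogram they span has area at least $|U-U'|$. Clipping is a contraction, so $|U-U'|\ge|w-w'|$. Hence $\sin\vartheta\ge|w-w'|/(9R^4)$.

Otherwise we may assume that $|d|>2R^2$. The angle between $U$ and $(0,d)$ is then at most $\arcsin(1/(2R))$. Since $\langle d,d'\rangle\le0$, the signed component of $U'$ along $(0,d)$ is at most $|w'|$. Its orthogonal component has norm at least $1$. So the angle between $U'$ and $(0,d)$ is at least $\arcsin(1/R)$. By the triangle inequality for angles, $\vartheta\ge1/(2R)$.

Since $|w-w'|\le2R$, both cases give (8).

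**3. Average over the sampling**

For every $i$, we have $|f_i|,|f_i'|\le\min\{r,3G\}$. So $f_i^2/(\nu r^2)\le18$, and the same holds for $f_i'$. For $i\notin I$, it follows that

$$E[R^2\mid\mathcal E,\ \delta_i=1]\le1+36+2=39.$$

Expand $|w-w'|^2$ in (8) as a sum over $i\notin I$, and apply Jensen's inequality to each term. This gives

$$\Pr\big(q(\boldsymbol\lambda)q(\boldsymbol\lambda')<0\big)\ge\frac{\Pr(\mathcal E)}{18\pi}\,39^{-5/2}\sum_{i\notin I}\frac{(f_i-f_i')^2}{r^2}\ge c_0\frac{u^2}{r^2},$$

where $c_0=39^{-5/2}/(36\pi)$.

**4. Count sign patterns**

Draw $L=J+\lfloor2r^2\log M/(c_0u^2)\rfloor$ independent copies of $q$. Almost surely, none vanishes at the $M$ parameter values. By a union bound over pairs, with positive probability these values receive distinct sign vectors.

Warren's theorem [11] states that $L\ge J$ polynomials of degree at most $s$ in $J$ variables realize at most $(4esL/J)^J$ sign vectors in $\{-1,1\}^L$. Writing $z=(\log M)/J$, we obtain

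$$e^z\le cs(r/u)^2(1+z).$$

Since $1+z\le2e^{z/2}$, this implies $z\le c\log(esr/u)$. ∎

### 5.0.2 Lemma B: Processes with a Quadratic Offset

This is a standard chaining and peeling bound; compare [10].

*Let $\mathcal F$ be a subset of a Euclidean space. Let $(Z_f)$ be a separable process on $\mathcal F\cup\{0\}$ with $Z_0=0$ and*

$$Ee^{t(Z_f-Z_{f'})}\le e^{t^2\tau^2|f-f'|^2/2}\quad\text{for all }t\in\mathbb R.$$

*Let $H\ge1$. Suppose that for all $r\ge r_0$ and $0<u\le r$, every $u$-separated subset of $\{f\in\mathcal F:|f|\le r\}$ has log-cardinality at most $H(1+\log(r/u))$. Then for all $\eta>0$,*

$$E\sup_{f\in\mathcal F}\{Z_f-\eta|f|^2\}\le c\left(\tau^2H/\eta+\eta r_0^2\right).$$

**Proof**

Let $S(r)$ be the supremum of $Z_f$ over $f\in\mathcal F\cup\{0\}$ with $|f|\le r$. For $r\ge r_0$, the tail form of Dudley's inequality [12, Theorem 8.1.6] shows that, with probability at least $1-2e^{-t^2}$,

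$$S(r)\le c\tau\left(\int_0^r\sqrt{H(1+\log(r/u))}\,du+tr\right)\le c\tau r(\sqrt H+t).$$

Hence $ES(r)^3\le c(\tau r\sqrt H)^3$.

Put $r_1=\max\{r_0,\tau\sqrt H/\eta\}$ and $r_j=2^{j-1}r_1$. Splitting $\mathcal F$ into shells gives

$$\sup_f\{Z_f-\eta|f|^2\}\le S(r_1)+\sum_{j\ge2}\left(S(r_j)-\eta r_j^2/4\right)_+.$$

For $S\ge0$ and $v>0$, we have $(S-v)_+\le S^3/v^2$. The expectation of the right side is therefore at most

$$c\tau r_1\sqrt H+c\sum_{j\ge2}\frac{\tau^3H^{3/2}}{\eta^2r_j}\le c\left(\tau^2H/\eta+\eta r_0^2\right).\qquad∎$$
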